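\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HS}{\mathsf{HS}}
\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\CTLs}{\mathsf{CTL}^{*}}
\newcommand{\BE}{\mathsf{BE}}
\newcommand{\ABE}{\mathsf{ABE}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\ct}{\mathsf{ct}}
\newcommand{\lin}{\mathsf{lin}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CK}{\mathcal{C}(\mathcal{K})}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\hA}{\langle A\rangle}
\newcommand{\hB}{\langle B\rangle}
\newcommand{\hE}{\langle E\rangle}
\newcommand{\hBt}{\langle\overline{B}\rangle}
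\newcommand{\hEt}{\langle\overline{E}\rangle}
\newcommand{\len}{\mathit{length}}
\newcommand{\then}{\triangleright}

\title{Interval vs.\ Point Temporal Logic under Homogeneity:\\
a Short Proof that $\HS$ over Computation Trees\\ is Finitary $\CTLs$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Shoham's interval temporal logic ($\HS$) can be used in model checking by reading the finite paths of a Kripke structure as intervals, and by letting a proposition letter hold on a path when it holds at all of its states (homogeneity). In this setting, with one-point intervals allowed, Bozzelli, Molinari, Montanari, Peron, and Sala proved that $\HS$ interpreted over the computation tree has the expressive power of finitary $\CTLs$ and is subsumed by $\CTLs$. Their proof passes through a hybrid logic with past, and it depends on Kamp's theorem, Gabbay's separation theorem, and a closure criterion of Wilke.

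We give a short proof of the same theorem that assumes only basic facts about regular languages. Its core is one lemma on finite aperiodic monoids: Sch\"utzenberger's description of a language by a prefix, a suffix, and forbidden factors can be read both as an interval formula and as an until formula. Two inductions on formulas then lead from words to trees.
\end{abstract}

\section{Introduction}

\emph{Point-based} temporal logics, such as $\LTL$~\cite{Pnu77} and $\CTLs$~\cite{EH86}, evaluate a formula at one moment of a computation. \emph{Interval} temporal logics evaluate it on a stretch of time. The best known of them is Halpern and Shoham's logic $\HS$~\cite{HS91}, whose modalities move between intervals by shortening or extending them at either end.

Model checking for $\HS$ was introduced in~\cite{LM13,MMMPP16}. The intervals are the finite paths of a Kripke structure, and under the \emph{homogeneity assumption} of~\cite{MMMPP16} a path carries the proposition letters common to its states. Paths can be taken in the structure itself, in its computation tree, or along one computation. The resulting logics are denoted by $\HS_\st$, $\HS_\ct$, and $\HS_\lin$.

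In~\cite{BMMPS}, Bozzelli et al.\ compare these logics with the point-based ones. Their central theorem states that, under homogeneity, $\HS_\ct$ is subsumed by $\CTLs$ and is exactly as expressive as \emph{finitary} $\CTLs$, whose quantifiers range over finite paths. The fragment $\ABE$ of $\HS$ already has this power. The two directions are proved by different means. To translate finitary $\CTLs$ into $\HS$, they check that the fragment $\BE$ meets a criterion of Wilke~\cite{Wil99}, which requires simulating formulas over an alphabet whose letters stand for blocks of a word. For the converse, they translate $\HS$ into a hybrid extension of $\CTLs$ with past. They then eliminate variables and past operators with Kamp's theorem~\cite{Kam68} and Gabbay's separation theorem~\cite{Gab87}, over both infinite and finite words.

The results on words behind that proof have several proofs of their own. Wilke's argument and the local divisor method~\cite{DG08,DK14} obtain $\LTL$ formulas by a double induction with a change of alphabet. Rabinovich~\cite{Rab14} and, recently, ten Cate and Gastin~\cite{tCG26} prove Kamp's theorem through normal forms for first-order formulas. On trees, the composition method of~\cite{HT87,MR03} shows that finitary $\CTLs$ with counting is equivalent to first-order logic; see Benerecetti et al.~\cite{BDMMP26}, who also embed it in $\CTLs$ with counting. None of these results is assumed below.

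\paragraph{Our contribution.}
We prove the theorem of Bozzelli et al.\ in full (Theorem~\ref{thm:main}), including the statements about $\ABE$ and $\CTLs$. The setting is theirs: homogeneous labelling, with one-point intervals allowed. We take for granted only the standard closure properties of regular languages and the finiteness of their syntactic monoids.

Both directions come from one lemma. Sch\"utzenberger~\cite{Sch65} showed that a word has a given value in a finite aperiodic monoid exactly when it has a suitable prefix, a suitable suffix, and no forbidden factor. This is almost literally a $\BE$ formula. We observe that a forbidden factor cannot surround the required suffix. Hence it suffices to know where forbidden factors \emph{start}, and the description becomes
\begin{center}
a suitable prefix starts here, and no forbidden factor starts \emph{until} a suitable suffix does.
\end{center}
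This is an $\LTL$ formula, and it stays correct whatever follows the word, be it finite or infinite. One construction therefore serves finitary $\CTLs$ and $\CTLs$ alike. It remains to handle the history of an interval in the computation tree, and for this we just record its value in a monoid. No first-order logic, hybrid logic, past operator, or block encoding is needed.

The decomposition, and the induction that goes with it, are Sch\"utzenberger's (see also~\cite{Per90}). The two results on words that we draw from it are known~\cite{Kam68,MP71,DG08,BMMPS}, and labelling the states of a path by state formulas is a standard device~\cite{HT87,MR03,BMMPS}. To our knowledge, what is new is the until form of the decomposition (Lemma~\ref{lem:key}(c)) and the resulting proof of the theorem.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the logics and recalls aperiodic languages. Section~\ref{sec:words} proves the lemma and its two readings. Section~\ref{sec:trees} completes the proof of the theorem. Section~\ref{sec:more}, which is not needed for it, derives two further results of~\cite{BMMPS} by the same means.

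\section{Preliminaries}\label{sec:prelim}

Alphabets are finite and non-empty. The positions of a finite or infinite word $w$ are numbered from $0$, and $w[i,j]$ is the factor $w(i)\cdots w(j)$. Prefixes, suffixes, and factors need not be proper unless we say so. The empty word is $\varepsilon$.

\subsection{Kripke structures}

A \emph{Kripke structure} $\K=(\AP,S,\delta,\mu,s_0)$ consists of a finite set $\AP$ of proposition letters, a possibly infinite set $S$ of states, a transition relation $\delta$ in which every state has a successor, a labelling $\mu:S\to 2^{\AP}$, and an initial state $s_0$. A \emph{trace} is a non-empty finite path. Paths starting at $s_0$ are \emph{initial}.

The \emph{computation tree} $\CK$ is the Kripke structure whose states, called nodes, are the initial traces of $\K$. Its initial node is $s_0$. The successors of a node are its extensions by one state, and its label is that of its last state.

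\subsection{Standard temporal logics}

The formulas of $\LTL$ over an alphabet $\Sigma$ are built from $\top$ and the letters $a\in\Sigma$ with $\neg$, $\wedge$, $\X$, and $\U$. They are evaluated at a position $i$ of a non-empty finite or infinite word $w$:
\[
\begin{array}{lcl}
w,i\models a &\Leftrightarrow& w(i)=a,\\
w,i\models \X\varphi &\Leftrightarrow& i+1<|w| \text{ and } w,i+1\models\varphi,\\
w,i\models \varphi\U\psi &\Leftrightarrow& w,j\models\psi \text{ for some position } j\ge i \text{ such that } w,k\models\varphi \text{ for all } i\le k<j.
\end{array}
\]
We write $w\models\varphi$ for $w,0\models\varphi$, and $\F\varphi$ for $\top\U\varphi$.

The logic $\CTLs$ has the same operators, the atoms $p\in\AP$, and the path quantifier $\exists$. It is evaluated on infinite paths $\pi$. At position $i$, the atom $p$ holds if $p\in\mu(\pi(i))$, and $\exists\varphi$ holds if some infinite path starting at $\pi(i)$ satisfies $\varphi$. We write $\K\models\varphi$ if all initial infinite paths satisfy $\varphi$. Over Kripke structures, $\LTL$ is the quantifier-free fragment.

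\emph{Finitary} $\CTLs$ is defined in the same way, with traces in place of infinite paths throughout. Its path quantifier is written $\exists_f$.

\subsection{The interval temporal logic $\HS$ and its semantic variants}

The formulas of $\HS$ are built from $\top$ and the letters $p\in\AP$ with $\neg$, $\wedge$, $\hB$, $\hE$, $\hBt$, and $\hEt$. On a trace $\rho$ of $\K$:
\begin{itemize}
\item $p$ holds if $p\in\mu(s)$ for every state $s$ of $\rho$ (homogeneity);
\item $\hB\varphi$ (resp., $\hE\varphi$) holds if $\varphi$ holds on a non-empty proper prefix (resp., suffix) of $\rho$;
\item $\hBt\varphi$ (resp., $\hEt\varphi$) holds if $\varphi$ holds on a trace of which $\rho$ is a proper prefix (resp., suffix).
\end{itemize}
As in~\cite{BMMPS}, one-state traces count as intervals, and the other modalities of~\cite{HS91} are abbreviations~\cite{Ven90}. The only one we use is $\hA$: the formula $\hA\varphi$ holds on $\rho$ if $\varphi$ holds on some trace starting at the last state of $\rho$. The fragment $\BE$ uses only $\hB$ and $\hE$, and $\ABE$ adds $\hA$. The formula $\len_1:=\neg\hB\top$ defines the one-state traces.

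For an infinite path $\pi$ of $\K$, let $\K_\pi$ be the structure $0\to1\to2\to\cdots$, with initial state $0$, in which $i$ is labelled by $\mu(\pi(i))$. Its traces are the intervals of $\mathbb{N}$.

\begin{definition}[Semantic variants~\cite{BMMPS}]
For an $\HS$ formula $\varphi$, we write $\K\models_\st\varphi$ if all initial traces of $\K$ satisfy $\varphi$. We write $\K\models_\ct\varphi$ if $\CK\models_\st\varphi$, and $\K\models_\lin\varphi$ if $\K_\pi\models_\st\varphi$ for all initial infinite paths $\pi$ of $\K$.
\end{definition}

Two formulas, possibly of different logics, are \emph{equivalent} if they have the same finite Kripke structures as models. A logic is \emph{subsumed} by another if each of its formulas has an equivalent one in the other. Our translations will preserve infinite models too.

\subsection{Aperiodic languages}

A language $L\subseteq\Sigma^*$ is \emph{aperiodic} if it is regular and has an \emph{exponent}, that is, a number $n\geq1$ such that
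\[
xu^ny\in L\iff xu^{n+1}y\in L\qquad\text{for all }x,u,y\in\Sigma^*.
\]
Any larger number is then an exponent as well. A finite monoid $M$ is \emph{aperiodic} if, for some $n\ge 1$, we have $\alpha^n=\alpha^{n+1}$ for all $\alpha\in M$. A morphism $h:\Sigma^*\to M$ \emph{recognizes} $L$ if $L=h^{-1}(h(L))$. A morphism into a finite aperiodic monoid recognizes only aperiodic languages. Conversely, any finitely many aperiodic languages are recognized by one such morphism, namely the product of their syntactic morphisms. Given $h$, we put
\[
L_\alpha=\{u\in\Sigma^+\mid h(u)=\alpha\}\qquad(\alpha\in M).
\]
The next lemma is textbook material, and we prove it only for completeness.

\begin{lemma}\label{lem:easy}
\begin{enumerate}
\item The aperiodic languages include $\Gamma$ and $\Gamma^*$ for all $\Gamma\subseteq\Sigma$. They are closed under Boolean operations, inverse morphisms, and concatenation.
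\item The non-empty finite words satisfying a given $\LTL$ formula form an aperiodic language.
\end{enumerate}
\end{lemma}
\begin{proof}
(Item 1) Both $\Gamma$ and $\Gamma^*$ have exponent $2$, and Boolean operations and inverse morphisms preserve exponents. If $L$ and $L'$ have exponent $n$, then $LL'$ has exponent $2n+1$. Indeed, any cut of $xu^{2n+1}y$ leaves $u^n$ intact on one side, where a copy of $u$ can be added. Any cut of $xu^{2n+2}y$ leaves $u^{n+1}$ intact on one side, where a copy can be removed.

(Item 2) The language is regular, since an automaton reading from right to left can maintain the set of true subformulas. An exponent is found by induction on the formula, and Item~1 covers all cases except $\varphi\U\psi$. Let $n$ be an exponent for both $\varphi$ and $\psi$, and mark each position with their truth values. The marks of $xu^{n+2}y$ are those of $xu^{n+1}y$, with the block of the first copy of $u$ doubled. Now $\varphi\U\psi$ holds exactly when the first position satisfying $\psi\vee\neg\varphi$ exists and satisfies $\psi$. Doubling a block does not affect this, so $n+1$ is an exponent.
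\end{proof}

\section{From aperiodic languages to $\LTL$ and $\BE$}\label{sec:words}

In this section, we describe aperiodic languages in both logics by the same induction.

\subsection{Prefixes, suffixes, and forbidden factors}

Let $h:\Sigma^*\to M$ be a morphism into a finite aperiodic monoid. Aperiodicity enters only through the cancellation law
\begin{equation}\label{eq:cancel}
\gamma=\alpha\gamma\beta\quad\Longrightarrow\quad\gamma=\alpha\gamma=\gamma\beta,
\end{equation}
which holds because $\gamma=\alpha^n\gamma\beta^n$ for all $n$.

We say that $\alpha$ \emph{divides} $\beta$ if $\beta\in M\alpha M$, and that it does so \emph{strictly} if, moreover, $\beta$ does not divide $\alpha$. Strict division is a strict partial order on the finite set $M$, so we can argue by induction along it.

Fix $m\in M$. A non-empty finite word $u$ is
\begin{itemize}
\item \emph{light} if $h(u)$ strictly divides $m$;
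\item \emph{tight} if $h(u)$ and $m$ divide each other;
\item \emph{heavy} if $h(u)$ does not divide $m$.
\end{itemize}
The non-empty factors of a light word are light, and those of a tight word are light or tight. Moreover,
\begin{equation}\label{eq:prefix}
\text{if $x$ is a prefix of $y$ and both are tight, then } h(x)M=h(y)M.
\end{equation}
To see this, let $y=xz$ and write $h(x)=\alpha h(y)\beta=\alpha\, h(x)\,h(z)\beta$. By~\eqref{eq:cancel}, $h(x)=h(x)h(z)\beta=h(y)\beta$. Symmetrically, $Mh(x)=Mh(y)$ if $x$ is a suffix of $y$ and both are tight.

The \emph{interior} of a non-empty finite word is what remains when its first and last positions are deleted. The word is \emph{thin} if its interior is empty or light. We define
\[
P=\{x \text{ thin}\mid h(x)M=mM\},\qquad
Q=\{x \text{ thin}\mid Mh(x)=Mm\},\qquad
Z=\{x \text{ thin}\mid x\text{ is heavy}\}.
\]
All words in $P$ and $Q$ are tight. Each of $P$, $Q$, and $Z$ is a finite union of languages of the forms
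\begin{equation}\label{eq:pieces}
\{a\},\qquad\{ab\},\qquad aL_\alpha b\qquad(a,b\in\Sigma,\ \alpha\text{ a strict divisor of }m),
\end{equation}
because these languages partition the thin words and $h$ is constant on each of them.

In the next lemma, the equivalence of (a) and (b) is a form of Sch\"utzenberger's decomposition~\cite{Sch65}. The point of (c) is that its conditions on $P$ and $Z$ do not mention the endpoint $j$.

\begin{lemma}\label{lem:key}
Let $w$ be a finite or infinite word, $j$ a position of $w$, and $u=w[0,j]$. The following conditions are equivalent:
\begin{enumerate}
\item[(a)] $h(u)=m$;
\item[(b)] $u$ has a prefix in $P$, a suffix in $Q$, and no factor in $Z$;
\item[(c)] $w$ has a prefix in $P$, and there is $i\le j$ such that $w[i,j]\in Q$ and no factor of $w$ belonging to $Z$ starts at a position smaller than $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a)$\Rightarrow$(b). The word $u$ is tight, so it has no heavy factor. Its shortest tight prefix is thin, as all shorter non-empty prefixes are light. By~\eqref{eq:prefix}, this prefix is in $P$. Symmetrically, the shortest tight suffix of $u$ is in $Q$.

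(b)$\Rightarrow$(c). Let $w[i,j]\in Q$, and suppose that $w[k,l]\in Z$ with $k<i$. Since $u$ has no factor in $Z$, we have $l>j$. Then the interior of the thin word $w[k,l]$ contains the tight word $w[i,j]$, which is impossible.

(c)$\Rightarrow$(a). Suppose that $u$ is heavy, and let $f=w[k,l]$, with $l\le j$, be a shortest heavy factor of $u$. It does not lie within the tight word $w[i,j]$, so $k<i$. Hence $f\notin Z$, and so $f$ is not thin: $f=agb$, where $a,b\in\Sigma$ and $g$ is neither empty nor light. By the choice of $f$, the words $g$, $ag$, and $gb$ are tight. By~\eqref{eq:prefix}, $h(g)M=h(gb)M$, and thus $h(ag)M=h(f)M$. So $h(f)$ divides $h(ag)$, which divides $m$, a contradiction.

Therefore $u$ is not heavy. As it has a tight suffix, it is tight. Let $x\in P$ be a prefix of $w$. One of $x$ and $u$ is a prefix of the other, so~\eqref{eq:prefix} gives $h(u)M=h(x)M=mM$. In the same way, the suffix $w[i,j]\in Q$ gives $Mh(u)=Mm$. Write $m=h(u)\beta$ and $h(u)=\alpha m$. Then $h(u)=\alpha h(u)\beta$, and~\eqref{eq:cancel} yields $h(u)=h(u)\beta=m$.
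\end{proof}

\subsection{Two readings of the lemma}

We first read condition (c) in $\LTL$. The operator $\then$ below is the diamond of dynamic logic~\cite{FL79}.

\begin{theorem}\label{thm:ltl}
For every aperiodic $L\subseteq\Sigma^+$ and every $\LTL$ formula $\psi$ over $\Sigma$, there is an $\LTL$ formula $L\then\psi$ such that, for all finite or infinite words $w$ and positions $k$,
\[
w,k\models L\then\psi\iff w[k,j]\in L\text{ and }w,j\models\psi\text{ for some position }j\ge k.
\]
\end{theorem}
\begin{proof}
Call a subset of $\Sigma^+$ \emph{good} if such a formula exists for every $\psi$. Single letters are good, and so are finite unions and concatenations of good languages:
\begin{gather*}
\emptyset\then\psi:=\neg\top,\qquad \{a\}\then\psi:=a\wedge\psi,\\
(L\cup L')\then\psi:=(L\then\psi)\vee(L'\then\psi),\qquad
LL'\then\psi:=L\then\X(L'\then\psi).
\end{gather*}
Thus it suffices to show that each $L_m$ is good, for $h:\Sigma^*\to M$ as above. By induction, assume this for all strict divisors of $m$. By~\eqref{eq:pieces}, the languages $P$, $Q$, and $Z$ are good. We put
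\[
L_m\then\psi\;:=\;(P\then\top)\;\wedge\;\Big(\big(\neg(Z\then\top)\big)\U(Q\then\psi)\Big).
\]
This is correct by the equivalence of (a) and (c) in Lemma~\ref{lem:key}, applied to the suffix of $w$ starting at $k$.
\end{proof}

For instance, if $h$ is the syntactic morphism of $(ab)^+$ over $\{a,b\}$ and $m=h(ab)$, then $P=\{a,ab\}$, $Q=\{b,ab\}$, and $Z=\{aa,bb\}$. The formula says that the current letter is $a$, and that no $aa$ or $bb$ starts until one reads $b$ or $ab$ with $\psi$ true at its end.

We now read condition (b) in $\BE$. The modalities $\hB$ and $\hE$ correspond to the operations $L\mapsto L\Sigma^+$ and $L\mapsto\Sigma^+L$. Accordingly, a \emph{$\BE$-language} is a language built from the singletons $\{a\}$, $a\in\Sigma$, by these two operations, union, and difference.

\begin{theorem}\label{thm:be}
Every aperiodic $L\subseteq\Sigma^+$ is a $\BE$-language.
\end{theorem}
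\begin{proof}
The $\BE$-languages include $\emptyset$. They are closed under intersection, under $L\mapsto L\Sigma^*=L\cup L\Sigma^+$, and under $L\mapsto\Sigma^*L$. They are also closed under $L\mapsto L\Sigma$, because this map commutes with the four defining operations and $a\Sigma=a\Sigma^+\setminus a\Sigma^+\Sigma^+$. Hence they are closed under $L\mapsto La=L\Sigma\cap\Sigma^+a$ and, symmetrically, under $L\mapsto aL$.

Again it suffices to treat $L_m$, assuming the claim for the strict divisors of $m$. By~\eqref{eq:pieces}, $P$, $Q$, and $Z$ are $\BE$-languages. By the equivalence of (a) and (b) in Lemma~\ref{lem:key}, so is
\[
L_m=(P\Sigma^*\cap\Sigma^*Q)\setminus\Sigma^*Z\Sigma^*.\qedhere
\]
\end{proof}

\section{The characterization of $\HS_\ct$}\label{sec:trees}

In this section, we turn paths into words by labelling their states. A \emph{test} is a finitary $\CTLs$ formula of the form $p$ or $\exists_f\psi$. Its truth depends only on the current state. For a finite set $H$ of tests, let $\Sigma_H=2^H$. For a sequence $\rho$ of states, let $\rho_H$ be the word over $\Sigma_H$ obtained by replacing each state with the set of tests in $H$ that it satisfies. A state receives the letter $a$ exactly when it satisfies
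\[
\chi_a:=\bigwedge_{\theta\in a}\theta\;\wedge\bigwedge_{\theta\in H\setminus a}\neg\theta .
\]
We say that $L\subseteq\Sigma_H^+$ \emph{represents} a finitary $\CTLs$ formula $\varphi$ if, for every trace $\rho$ of every Kripke structure, $\rho\models\varphi$ if and only if $\rho_H\in L$.

\begin{lemma}\label{lem:rep}
\begin{enumerate}
\item Every finitary $\CTLs$ formula $\varphi$ is represented by an aperiodic $L\subseteq\Sigma_H^+$, where $H$ consists of subformulas of $\varphi$.
\item For every finite set $H$ of tests, every aperiodic $L\subseteq\Sigma_H^+$ represents a finitary $\CTLs$ formula $\varphi_L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(Item 1) Let $H$ be the set of tests that occur in $\varphi$ outside the scope of any quantifier. Replace each such occurrence of a test $\theta$ with $\bigvee_{a\ni\theta}a$, and apply Lemma~\ref{lem:easy}(2).

(Item 2) Replace each letter $a$ with $\chi_a$ in the formula $L\then\neg\X\top$ of Theorem~\ref{thm:ltl}.
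\end{proof}

\subsection{From finitary $\CTLs$ to $\HS_\ct$ and $\CTLs$}

The two translations are obtained together.

\begin{proposition}\label{prop:forth}
For every finitary $\CTLs$ formula $\varphi$, there are an $\ABE$ formula $\varphi^I$ and a $\CTLs$ formula $\varphi^\omega$ such that, in every Kripke structure:
\begin{enumerate}
\item a trace satisfies $\varphi^I$ if and only if it satisfies $\varphi$;
\item an infinite path satisfies $\varphi^\omega$ if and only if one of its non-empty finite prefixes satisfies $\varphi$.
\end{enumerate}
\end{proposition}
\begin{proof}
We argue by induction on the size of $\varphi$. Take $H$ and $L$ from Lemma~\ref{lem:rep}(1), and consider a test $\exists_f\psi\in H$ and a state $s$. By the inductive hypothesis, the test holds at $s$ if and only if $\hA\psi^I$ holds on the one-state trace $s$. As every trace extends to an infinite path, the test also holds at $s$ if and only if $\exists\psi^\omega$ does. Let $\chi_a^I$ and $\chi_a^\omega$ be obtained from $\chi_a$ by making these respective replacements for all such tests.

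By Theorem~\ref{thm:be}, $L$ is a $\BE$-language. To get $\varphi^I$, take an expression for $L$ and read $\{a\}$ as $\len_1\wedge\chi_a^I$, union and difference as Boolean connectives, and the other two operations as $\hB$ and $\hE$. To get $\varphi^\omega$, replace each letter $a$ with $\chi_a^\omega$ in $L\then\top$.
\end{proof}

\begin{corollary}\label{cor:forth}
For every finitary $\CTLs$ formula $\varphi$ and every Kripke structure $\K$,
\[
\K\models\varphi\iff\K\models_\st\varphi^I\iff\K\models_\ct\varphi^I\iff\K\models\neg\big((\neg\varphi)^\omega\big).
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:forth}, the second and fourth conditions amount to $\K\models\varphi$, and the third to $\CK\models\varphi$. These agree: mapping each node to its last state preserves labels, and it maps the traces from a node bijectively to the traces from that state.
\end{proof}

\subsection{From $\HS_\ct$ to finitary $\CTLs$}

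We identify a trace of $\CK$ with a pair $(\rho,\sigma)$ such that $\sigma\neq\varepsilon$ and $\rho\sigma$ is an initial trace of $\K$. Here $\sigma$ lists the last states of the nodes of the trace, and $\rho$ is the possibly empty history before it. With $\sigma$ and $\tau$ non-empty, the modalities move between such pairs as follows:
\[
\begin{array}{ll@{\qquad\qquad}ll}
\hB: & (\rho,\sigma\tau)\to(\rho,\sigma), & \hE: & (\rho,\tau\sigma)\to(\rho\tau,\sigma),\\[2pt]
\hBt: & (\rho,\sigma)\to(\rho,\sigma\tau), & \hEt: & (\rho\tau,\sigma)\to(\rho,\tau\sigma).
\end{array}
\]
Only $\hBt$ leaves the path $\rho\sigma$, and so only $\hBt$ will call for a path quantifier. A \emph{rectangle} over $H$ is a Cartesian product of two aperiodic subsets of $\Sigma_H^*$.

\begin{proposition}\label{prop:back}
For every $\HS$ formula $\varphi$, there are a finite set $H$ of tests and a finite union $R$ of rectangles over $H$ such that, for every Kripke structure $\K$, a trace $(\rho,\sigma)$ of $\CK$ satisfies $\varphi$ if and only if $(\rho_H,\sigma_H)\in R$.
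\end{proposition}
\begin{proof}
We argue by induction on $\varphi$, using Lemma~\ref{lem:easy}(1) throughout. The set $H$ can always be enlarged, by replacing each language with its inverse image under $a\mapsto a\cap H$.

The case of $\top$ is trivial. For $\varphi=p$, take $H=\{p\}$ and $R=\Sigma_H^*\times a^+$, where $a$ is the letter $\{p\}$. For the Boolean connectives, pass to a common $H$ and note that finite unions of rectangles are closed under intersection and complement.

For the modalities, let $H$ and $R$ be given for a formula $\psi$. Let $h:\Sigma_H^*\to M$, with $M$ finite and aperiodic, recognize both sides of each of the rectangles forming $R$. Then there is $T\subseteq M\times M$ such that $(u,v)\in R$ if and only if $(h(u),h(v))\in T$. Three cases are read off directly from the moves above, with $\alpha,\beta,\gamma$ ranging over $M$:
\begin{align*}
\hB\psi:&\quad\bigcup_{(\alpha,\beta)\in T} h^{-1}(\alpha)\times (L_\beta\Sigma_H^+),\\
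\hE\psi:&\quad\bigcup_{(\alpha\beta,\gamma)\in T} h^{-1}(\alpha)\times (L_\beta L_\gamma),\\
\hEt\psi:&\quad\bigcup_{(\alpha,\beta\gamma)\in T} (h^{-1}(\alpha)L_\beta)\times L_\gamma .
\end{align*}

For $\hBt\psi$, we use Lemma~\ref{lem:rep}(2) to form the tests $\theta_\gamma:=\exists_f\X\varphi_{L_\gamma}$, for $\gamma\in M$. A state $s$ satisfies $\theta_\gamma$ exactly when there is a trace $s\tau$ with $\tau_H\in L_\gamma$. Hence $(\rho,\sigma)$ satisfies $\hBt\psi$ if and only if, for some $\alpha,\beta,\gamma$ with $(\alpha,\beta\gamma)\in T$,
\[
h(\rho_H)=\alpha,\qquad h(\sigma_H)=\beta,\qquad\text{and the last state of $\sigma$ satisfies }\theta_\gamma .
\]
Let $H'=H\cup\{\theta_\gamma\mid\gamma\in M\}$. The third condition says that $\sigma_{H'}$ ends with a letter containing $\theta_\gamma$. So each triple $(\alpha,\beta,\gamma)$ contributes one rectangle over $H'$.
\end{proof}

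We can now conclude.

\begin{theorem}[Bozzelli et al.~\cite{BMMPS}]\label{thm:main}
Under homogeneity, and with one-point intervals allowed, $\HS_\ct$, its fragment $\ABE$, and finitary $\CTLs$ have the same expressive power. They are subsumed by $\CTLs$ and by $\HS_\st$. The translations preserve models among all Kripke structures, finite or infinite.
\end{theorem}
\begin{proof}
Given an $\HS$ formula $\varphi$, take $H$ and $R$ from Proposition~\ref{prop:back}. The language $L=\{v\in\Sigma_H^+\mid(\varepsilon,v)\in R\}$ is a finite union of aperiodic languages, hence aperiodic. The initial traces of $\CK$ are the pairs $(\varepsilon,\sigma)$ with $\sigma$ an initial trace of $\K$. Thus $\K\models_\ct\varphi$ if and only if $\K\models\varphi_L$, with $\varphi_L$ from Lemma~\ref{lem:rep}(2). So finitary $\CTLs$ subsumes $\HS_\ct$, and Corollary~\ref{cor:forth} gives all the other inclusions.
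\end{proof}

\section{Comparison with $\HS_\lin$ and $\LTL$}\label{sec:more}

In this section, we recover two more results of~\cite{BMMPS}, in the same setting. The first is proved there with Kamp's theorem for infinite words. It follows at once from Theorem~\ref{thm:main}, since that theorem covers infinite structures.

\begin{corollary}
$\HS_\lin$ and $\LTL$ subsume each other.
\end{corollary}
\begin{proof}
Let $\varphi$ be an $\HS$ formula and $\varphi'$ its translation from $\HS_\ct$ into $\CTLs$. Each $\K_\pi$ is isomorphic to its computation tree, so $\K_\pi\models_\st\varphi$ if and only if $\K_\pi\models\varphi'$. Exactly one infinite path starts at each state of $\K_\pi$. Hence erasing the quantifiers of $\varphi'$ gives an $\LTL$ formula that holds on $\pi$ exactly when $\K_\pi\models_\st\varphi$.

For the converse, we recall the translation of~\cite{BMMPS}. Put $\mathit{end}(\theta):=\hA(\len_1\wedge\theta)$ and $\len_2:=\hB\top\wedge\neg\hB\hB\top$. Let $f$ fix the atoms, commute with the Boolean connectives, and satisfy
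\begin{align*}
f(\X\psi)&=\hA\big(\len_2\wedge\mathit{end}(f(\psi))\big),\\
f(\psi_1\U\psi_2)&=\hA\big(\mathit{end}(f(\psi_2))\wedge\neg\hB\neg\,\mathit{end}(f(\psi_1))\big).
\end{align*}
By induction, $f(\psi)$ holds on the one-state trace $i$ of $\K_\pi$ if and only if $\pi,i\models\psi$. So $\psi$ is equivalent to the $\HS_\lin$ formula $\len_1\to f(\psi)$.
\end{proof}

The second result shows that the inclusion in $\CTLs$ is strict, and that neither branching variant subsumes $\HS_\lin$. We use the structures of~\cite{BMMPS}, but aperiodicity replaces the case analysis carried out there.

\begin{proposition}
No formula of $\HS_\st$ or $\HS_\ct$ is equivalent to the $\LTL$ formula $\F p$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to consider $\HS_\st$. Let $\mathcal G_n$ be the chain $n\to n-1\to\cdots\to0$, with loops on $n$ and $0$, in which $p$ holds only at $0$. It is a model of $\F p$ if the initial state is $n-1$, but not if it is $n$. For $c\ge1$, let $\Sigma_c=\{0,\dots,c\}$, and let $\rho_c$ be obtained from a trace $\rho$ by replacing each state $i$ with $\min(i,c)$.

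Let $h:\Sigma_c^*\to M$ be a morphism into a finite monoid, and let $N\ge1$ satisfy $\alpha^N=\alpha^{N+1}$ for all $\alpha\in M$. For $n>c+N$ and a state $i$ of $\mathcal G_n$, put
\[
\mathit{In}(i)=\{h(\tau_c)\mid\tau\ne\varepsilon,\ \tau i\text{ is a trace}\},\qquad
\mathit{Out}(i)=\{h(\tau_c)\mid\tau\ne\varepsilon,\ i\tau\text{ is a trace}\}.
\]

\emph{Claim 1.} These sets depend only on $\min(i,c+N)$, and not on $n$.

For $\mathit{In}(i)$, the set of words $\tau_c$ is already determined by $\min(i,c)$, since a backward path can stay among the states $\ge c$ for any number of steps. For $\mathit{Out}(i)$ with $i<c+N$, the infinite path from $i$ is unique and independent of $n$. If $i\ge c+N$, the words $\tau_c$ are the non-empty finite prefixes of the words $c^k(c-1)\cdots1\,0^\omega$, with $k$ in a non-empty set of integers $\ge N$. Every such $k$ gives the same set of values under $h$.

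\emph{Claim 2.} For every $\HS$ formula $\varphi$, there are $c\ge1$ and an aperiodic $L\subseteq\Sigma_c^+$ such that, for all $n>c$, a trace $\rho$ of $\mathcal G_n$ satisfies $\varphi$ if and only if $\rho_c\in L$.

We argue by induction, noting that $c$ can be increased by taking an inverse image of $L$. Atoms, Boolean connectives, $\hB$, and $\hE$ are covered by Lemma~\ref{lem:easy}(1). Now let $c$ and $L$ be given for $\psi$, and choose $h$ and $N$ as above with $h$ recognizing $L$. For $n>c+N$, a trace $\rho$ ending in $i$ satisfies $\hBt\psi$ exactly when $h(\rho_c)\,\mathit{Out}(i)$ meets $h(L)$. By Claim~1, this depends only on $h(\rho_c)$ and the last letter of $\rho_{c+N}$, so it is an aperiodic condition on $\rho_{c+N}$. The case of $\hEt\psi$ is symmetric, with $\mathit{In}$ and the first letter.

Finally, given $\varphi$, take $c$ and $L$ from Claim~2, choose $h$ and $N$ for $L$, and let $n=c+N+1$. By Claim~1, $\mathit{Out}(n)=\mathit{Out}(n-1)$. So the traces starting at $n$ and those starting at $n-1$ give the same set of values $h(\rho_c)$. Thus $\varphi$ does not distinguish the two choices of initial state, whereas $\F p$ does.
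\end{proof}

\section{Conclusions and future work}

We have given a self-contained proof that, under homogeneity, $\HS_\ct$ coincides with finitary $\CTLs$ and is subsumed by $\CTLs$. The combinatorial work lies in Lemma~\ref{lem:key}, whose conditions (b) and (c) are the interval-based and the point-based description of the same language. We have not revisited the succinctness result of~\cite{BMMPS} or its remaining separations, which have short proofs there.

Our translations pass through syntactic monoids, and we make no claim about their efficiency. It would be interesting to determine the optimal cost of translating between $\HS_\ct$ and finitary $\CTLs$.

\begin{thebibliography}{99}\small

\bibitem{BDMMP26} M.~Benerecetti, D.~Della Monica, A.~Matteo, F.~Mogavero, and G.~Puppis. Automaton-based characterisations of first order logic over infinite trees. arXiv:2604.26364, 2026.

\bibitem{BMMPS} L.~Bozzelli, A.~Molinari, A.~Montanari, A.~Peron, and P.~Sala. Interval vs.\ point temporal logic model checking: an expressiveness comparison. \emph{ACM Trans.\ Comput.\ Logic}, 20(1), 2019. arXiv:1711.08191.

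\bibitem{tCG26} B.~ten Cate and P.~Gastin. Kamp theorems for semiring-weighted LTL. arXiv:2612.07264, 2026.

\bibitem{DG08} V.~Diekert and P.~Gastin. First-order definable languages. In \emph{Logic and Automata: History and Perspectives}. Amsterdam University Press, 2008.

\bibitem{DK14} V.~Diekert and M.~Kufleitner. A survey on the local divisor technique. arXiv:1410.6026, 2014.

\bibitem{EH86} E.~A.~Emerson and J.~Y.~Halpern. ``Sometimes'' and ``not never'' revisited: on branching versus linear time temporal logic. \emph{J.~ACM}, 33(1), 1986.

\bibitem{FL79} M.~J.~Fischer and R.~E.~Ladner. Propositional dynamic logic of regular programs. \emph{J.~Comput.\ Syst.\ Sci.}, 18(2), 1979.

\bibitem{Gab87} D.~M.~Gabbay. The declarative past and imperative future. In \emph{Temporal Logic in Specification} (1987), LNCS 398. Springer, 1989.

\bibitem{HT87} T.~Hafer and W.~Thomas. Computation tree logic CTL$^*$ and path quantifiers in the monadic theory of the binary tree. In \emph{ICALP}, 1987.

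\bibitem{HS91} J.~Y.~Halpern and Y.~Shoham. A propositional modal logic of time intervals. \emph{J.~ACM}, 38(4), 1991.

\bibitem{Kam68} H.~Kamp. \emph{Tense Logic and the Theory of Linear Order}. PhD thesis, UCLA, 1968.

\bibitem{LM13} A.~Lomuscio and J.~Michaliszyn. An epistemic Halpern--Shoham logic. In \emph{IJCAI}, 2013.

\bibitem{MP71} R.~McNaughton and S.~Papert. \emph{Counter-Free Automata}. MIT Press, 1971.

\bibitem{MMMPP16} A.~Molinari, A.~Montanari, A.~Murano, G.~Perelli, and A.~Peron. Checking interval properties of computations. \emph{Acta Informatica}, 53, 2016.

\bibitem{MR03} F.~Moller and A.~Rabinovich. Counting on CTL$^*$: on the expressive power of monadic path logic. \emph{Inf.\ Comput.}, 184(1), 2003.

\bibitem{Per90} D.~Perrin. Finite automata. In \emph{Handbook of Theoretical Computer Science}, vol.~B. Elsevier, 1990.

\bibitem{Pnu77} A.~Pnueli. The temporal logic of programs. In \emph{FOCS}, 1977.

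\bibitem{Rab14} A.~Rabinovich. A proof of Kamp's theorem. \emph{Log.\ Methods Comput.\ Sci.}, 10(1), 2014.

\bibitem{Sch65} M.~P.~Sch\"utzenberger. On finite monoids having only trivial subgroups. \emph{Information and Control}, 8(2), 1965.

\bibitem{Ven90} Y.~Venema. Expressiveness and completeness of an interval tense logic. \emph{Notre Dame J.\ Formal Logic}, 31(4), 1990.

\bibitem{Wil99} T.~Wilke. Classifying discrete temporal properties. In \emph{STACS}, 1999.

\end{thebibliography}

\end{document}
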